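# Causal Discovery with Drifting Coefficients under Feedback, Hidden Confounding and Stochastic Volatility

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal strengths in economic and biological systems drift, and the same systems usually contain feedback loops, unmeasured common causes and shocks of changing size. Huang, Zhang, Gong and Glymour (2019) showed that first-order autoregressive drift identifies a linear causal model when the graph is acyclic, every edge drifts, and the noises are uncorrelated with fixed variances. They left changing variances open. We relax all four conditions together and characterize observational equivalence exactly: two models generate the same process if and only if their equations differ by one constant invertible matrix. For Gaussian autoregressions of order at most two, or of any order with real roots, the cycles may overlap and the noise may have any nondegenerate joint law, without moments. For acyclic graphs and noise of finite variance, all orders and non-Gaussian coefficient innovations are allowed. If every edge drifts, the graph is identifiable, and we determine exactly which mean effects are not. The open case of changing variances follows as a corollary.

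## 1. Introduction

Predicting the effect of an intervention requires a causal model, and often the only evidence is one long observational time series. A linear Gaussian model with fixed coefficients is generally not determined by such data. Feedback and hidden common causes add further ambiguity.

Variation in the mechanisms can help. Huang et al. (2019) let every causal coefficient follow a latent first-order autoregression. Their Theorem 1 identifies the causal order and the parameters for acyclic graphs with uncorrelated noises of constant variance. For changing variances they report experimental support but no proof. They name instantaneous cycles and partial observation as future work.

Their argument recognizes a root by the absence of serial correlation in its square, and then moves down the graph. It cannot start in the wider setting. Stochastic volatility makes the square of a root serially correlated, and a cyclic graph may have no root. Even the moments disappear: a two-cycle divides the noise by $1-b_{12,t}b_{21,t}$, so Gaussian coefficients produce observations with no finite mean.

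In this paper we use a different argument, which treats all equations at once. The contributions are these.

- In Section 3, we set up a model with feedback, constant and drifting edges, separate or shared volatilities, and an unknown joint noise law.
- In Section 4, we give a necessary and sufficient condition for two such models to be observationally equivalent (Theorem 1).
- We deduce that drift identifies the graph under feedback and confounding together, and we find the exact remaining ambiguity (Corollary 1). We also settle the case of changing variances for autoregressions of every order (Corollary 2).

## 2. Motivation and Related Work

With fixed coefficients, independent non-Gaussian noises identify acyclic models (Shimizu et al., 2006) and narrow cyclic models down to an equivalence class (Lacerda et al., 2008). Jin et al. (2025) obtain uniqueness with both cycles and confounders. They assume disjoint cycles, stability, Gaussian confounders and independent non-Gaussian errors. Dai et al. (2026) characterize equivalence for linear non-Gaussian models with latent variables and cycles. Other treatments of both features use interventions or labelled environments (Hyttinen et al., 2012; Rothenhäusler et al., 2015).

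Apart from Huang et al. (2019), the closest work is Zhou et al. (2022). There the coefficients are functions of a given covariate, and the noise is Gaussian with constant covariance. Under additional conditions they identify bivariate graphs, confounded acyclic graphs, and unconfounded graphs with disjoint cycles. They leave multivariate graphs with both cycles and confounders open. Our coefficients are instead independent latent processes, each value of which is seen through a single observation. Hulsman et al. (2026) treat latent regime switching with independent exponential-family noises. Identification through heteroskedasticity (Rigobon, 2003; Lewis, 2021; Bertsche and Braun, 2022) uses a constant impact matrix and uncorrelated shocks.

Our proof draws on several known ideas.

- Equivalence up to a constant recombination of equations is the classical form of the identification problem (Koopmans et al., 1950).
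- Serial dependence is known to identify unknown emission laws in finite-state hidden Markov models (Alexandrovich et al., 2016) and in translation models (Gassiat et al., 2020). Neither result covers our model.
- Recovering infinitesimal information from discrete-time dynamics follows the spirit of Hansen and Scheinkman (1995). Our operator $\Gamma$ is a formal carré du champ (Bakry et al., 2014).
- We use a growth argument of the kind in Borel (1897), and the compactness of the symmetry group of a nondegenerate law (cf. Billingsley, 1966).

The versions we need are proved below.

## 3. Time-Varying Linear Causal Models with Feedback and Confounding

Let $G$ be a directed graph on $\{1,\dots,m\}$ without self-loops. The observed vector $X_t=(x_{1,t},\dots,x_{m,t})^{\mathsf T}$, $t\in\mathbb Z$, solves
$$x_{i,t}=\sum_{j\to i}b_{ij,t}\,x_{j,t}+e^{h_{i,t}/2}\,\varepsilon_{i,t}.\tag{1}$$

An *autoregression* means a stationary process
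$$z_t=\alpha_0+\alpha_1z_{t-1}+\dots+\alpha_pz_{t-p}+\eta_t,\qquad p\ge1,\quad\alpha_p\ne0,$$
whose *roots*, the zeros of $\lambda^p-\alpha_1\lambda^{p-1}-\dots-\alpha_p$, lie in the open unit disc. The innovations $\eta_t$ are i.i.d., centred and nondegenerate, with $Ee^{c|\eta_t|}<\infty$ for some $c>0$. The law of such a process determines its order, coefficients and innovation law.

A model has three mutually independent ingredients.

- **Coefficients.** Each edge is either *constant*, with a fixed nonzero coefficient, or *drifting*, with $b_{ij,t}$ an autoregression. Different edges are independent.
- **Volatilities.** We have $h_t=\Lambda\zeta_t$, where $\Lambda$ is any matrix and the factors in $\zeta_t$ are finitely many independent centred Gaussian autoregressions. Variances may thus be constant, change separately, or change together.
- **Noise.** The vectors $\varepsilon_t$ are i.i.d. with a law $\mu$ that is not concentrated on a proper linear subspace. Their coordinates may be dependent in any way, which represents hidden common causes. Baseline noise levels are part of $\mu$.

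Put
$$A_t=I-B_t,\qquad D_t=\operatorname{diag}(e^{-h_{i,t}/2}),\qquad W_t=D_tA_t,$$
where $B_t=(b_{ij,t})$. We assume that $A_t$ is almost surely invertible, so that $X_t=W_t^{-1}\varepsilon_t$. The process $X$ is a shift-equivariant function of an i.i.d. sequence, hence ergodic. One infinite trajectory therefore determines its law almost surely. Model (4) of Huang et al. (2019) corresponds to acyclic $G$, diagonal $\Lambda$, Gaussian innovations, and Gaussian $\mu$ with diagonal covariance.

For graphs with cycles we need one more notion. An *exponential polynomial* is a sequence $r(s)=\sum_kP_k(s)\lambda_k^s$, a finite sum with polynomials $P_k$ and distinct nonzero complex bases $\lambda_k$. It is *decaying* if all $|\lambda_k|<1$. For real $\tau$, define its *extension*
$$r(s;\tau)=\sum_kP_k(s+\tau)\,\lambda_k^s\,|\lambda_k|^\tau.\tag{2}$$
Extension respects sums, products, shifts and complex conjugation. By the Yule–Walker equations, the autocorrelation $\rho(s)$, $s\ge0$, of an autoregression is a decaying exponential polynomial. Call the autoregression *regular* if
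$$\partial_\tau\rho(0;0)<0\qquad\text{and}\qquad|\rho(0;\tau)|<1\ \text{ for all }\tau>0.$$

**Proposition 1.** *An autoregression is regular if its order is at most two, or if all its roots are real.*

## 4. Model Identifiability

We compare two models and mark the second with primes. Both are to satisfy the same one of the following conditions.

- **(A) Any graph and any noise law.** The drifting coefficients and volatility factors are Gaussian and regular.
- **(B) Any autoregressions.** The graph is acyclic and the noise has finite second moments.

Neither faithfulness nor genericity is assumed. In particular, different edges may have identical dynamics. We write $\overset d=$ for equality in law of whole processes, and $L\mu$ for the law of $L\varepsilon_t$.

**Theorem 1.** *Assume (A) or (B), and suppose that in the first model every edge on a directed cycle drifts. Then $X'\overset d=X$ if and only if there is a constant invertible matrix $L$ such that*
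$$A'\overset d=LA,\qquad D'\overset d=LDL^{-1},\qquad\mu'=L\mu.\tag{3}$$

An outline follows. All proofs are given in full in the supplementary material.

*Proof sketch.*

1. Correlations at long lags can be continued to lag zero. This yields the moments of $K_t=W_t^{\mathsf T}\Omega W_t$ for some positive definite $\Omega$, even when $X_t$ has no moments.
2. Volatility enters these moments doubly exponentially in the lags, so it can be averaged out. What remains is a Gram matrix of the columns of $A_t$, from which we recover $A_t$ up to $L$.
3. A determinant identity then recovers the volatilities.
4. Once the law of $W$ is known, the noise law is determined. ∎

When all edges drift, very few matrices $L$ are possible. Call a node a *source* if it has no parents.

**Corollary 1.** *Assume (A) or (B), and let every edge of both models drift. Then $X'\overset d=X$ if and only if*
$$G'=G,\qquad h'\overset d=h,\qquad B'\overset d=B-N,\qquad\mu'=(I+N)\mu,$$
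*where the constant matrix $N$ is supported on the edges $j\to i$ for which $j$ is a source and $h_i=h_j$. Every such $N$ occurs.*

The graph, the volatilities and the fluctuations of every coefficient are thus identifiable under feedback and confounding. A mean effect is unidentifiable exactly when its edge leaves a source and joins two nodes with proportional noise scales.

**Corollary 2.** *Under the hypotheses of Theorem 1, $X'\overset d=X$ implies $G'=G$, $B'\overset d=B$, $h'\overset d=h$ and $\mu'=\mu$ in each of the following cases.*

1. *In both models every edge drifts, and the noise coordinates are uncorrelated with finite positive variances.*
2. *In both models every edge drifts, and $G$ has no source.*
3. *No two of $h_1,\dots,h_m$ are almost surely equal.*

Under (B), case 1 with first-order coefficients and $h=0$ is the setting of Theorem 1 of Huang et al. (2019). With general $h$, it answers their question about changing variances.

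Our formulation differs from the wording of their theorem in three respects.

- We take the noise to be independent over time, and their proof likewise factorizes moments across time. Whiteness alone is insufficient. If $x_1=\varepsilon_1$ and $x_2=b_tx_1+\varepsilon_2$, with independent standard normal noises and $Eb_t=0$, then $X$ is itself white with uncorrelated coordinates. The empty graph would fit.
- We require light-tailed innovations. Their proof uses Gaussian fourth moments.
- We exclude serially independent coefficients. This is necessary once $\mu$ is unrestricted, since every nondegenerate i.i.d. sequence fits the empty graph.

Corollary 1 also needs every edge to drift. With $x_1=\varepsilon_1$, the systems
$$x_2=b_tx_1+\varepsilon_2,\quad x_3=x_2+\varepsilon_3\qquad\text{and}\qquad x_3=b_tx_1+(\varepsilon_2+\varepsilon_3),\quad x_2=x_3-\varepsilon_3$$
have different graphs and the same solution. Theorem 1 says that recombinations of this kind are the only ambiguity.

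## 5. Conclusion

Autoregressive drift identifies a linear causal graph in the presence of overlapping cycles, dependent noise of unknown law and stochastic volatility. With constant edges outside the cycles, the model is still determined up to a constant recombination of its equations. These are population results, and they give no estimation rates. They do not cover lagged effects among the observed variables or confounders whose own loadings drift. For cyclic graphs, constant edges on cycles and non-Gaussian or nonregular drift remain open.

---

# Supplementary Material

## S1. Proof of Theorem 1

If (3) holds, then $W'\overset d=LW$ by independence, and so $X'\overset d=X$. From now on assume $X'\overset d=X$. We first prove four lemmas. The *gaps* of integer times $t_1\le\dots\le t_n$ are $s_a=t_{a+1}-t_a$.

**Lemma S1.** *Let $r$ be a vector of real decaying exponential polynomials, and let $\Phi$ be real-analytic near $0$. Suppose that $\Phi(r(s))=0$ for all large integers $s$. Then, for each integer $s\ge0$, $\Phi(r(s;\tau))=0$ for all large real $\tau$.*

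*Proof.* Choose $\beta<1$ larger than the moduli of all bases in $r$. Substitute $r(s)$ in the Taylor series of $\Phi$ and collect terms into a formal sum $\sum_\nu P_\nu(s)\nu^s$. Taylor terms of degree above $n$ contribute only to bases with $|\nu|<\beta^n$.

By hypothesis, the Taylor polynomial of degree $n$, evaluated at $r(s)$, is $O(\beta^{(n+1)s})$. Suppose $P_\nu\ne0$ for some $|\nu|\ge\beta^n$. A suitable polynomial in the shift operator would then turn this sequence into $\nu^s$, contradicting the bound. Since $n$ is arbitrary, every $P_\nu$ vanishes.

For large $\tau$, the expanded series for $\Phi(r(s;\tau))$ converges absolutely. It rearranges to $\sum_\nu P_\nu(s+\tau)\nu^s|\nu|^\tau=0$. ∎

Let $\kappa_t=W_t^{-1}\mu$. This random measure is the conditional law of $X_t$ given the latent processes.

**Lemma S2.** *Assume (A). For each $n$ there is $\sigma_n$ such that $(\kappa_{t_1},\dots,\kappa_{t_n})$ and $(\kappa'_{t_1},\dots,\kappa'_{t_n})$ have the same law whenever all gaps are at least $\sigma_n$.*

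*Proof.* Let the standard normal vector $z_t$ collect the standardized drifting coefficients and volatility factors at time $t$. Call a list $(g_a,g_a')_{a\le n}$ of bounded Borel functions *good* if
$$E\prod_ag_a(z_{t_a})=E\prod_ag'_a(z'_{t_a})\tag{S1}$$
whenever all gaps are large enough.

*Claim.* There is $\sigma_n$, independent of the list, such that a good list satisfies (S1) whenever all gaps are at least $\sigma_n$, except possibly one gap equal to $0$.

Fix all gaps but the $k$th at values at least $\sigma_n$, and suppose that (S1) holds for all large values of the $k$th gap. We show that it holds when this gap is $0$ or at least $\sigma_n$. Lowering the gaps one at a time, with the zero gap last, then proves the claim.

Let $t_1,\dots,t_n$ be the target times. For each scalar latent process of either model, with autocorrelation $\rho$, define a symmetric matrix by
$$R_{ab}(\tau)=\begin{cases}\rho(t_b-t_a;\tau),&a\le k<b,\\ \rho(t_b-t_a),&\text{for the other }a\le b.\end{cases}$$
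We check that $R(\tau)$ is positive definite for $0<\tau\le\infty$ if $\sigma_n$ is large. The quantity
$$\delta=\sup_{d\ge\sigma_n,\ \tau\ge0}\big(|\rho(d;\tau)|+|\partial_\tau\rho(d;\tau)|\big)$$
tends to $0$ as $\sigma_n\to\infty$. If $s_k\ge\sigma_n$, then $R(\tau)$ is strictly diagonally dominant. If $s_k=0$, replace the basis vectors $\mathbf e_k,\mathbf e_{k+1}$ by
$$\frac{\mathbf e_k\pm\mathbf e_{k+1}}{\sqrt{2(1\pm\rho(0;\tau))}},$$
which are orthonormal for the form $R(\tau)$. Regularity gives $1+\rho(0;\tau)\ge c$ and $1-\rho(0;\tau)\ge c\min(\tau,1)$ for some $c>0$. Also $|\rho(d;\tau)-\rho(d)|\le2\delta\min(\tau,1)$ for $d\ge\sigma_n$. In the new basis the diagonal entries are therefore $1$ and all others are $O(\delta)$, uniformly in $\tau$. This proves positive definiteness.

Evaluate the difference of the two sides of (S1) under the Gaussian laws with covariances $R(\tau)$. The Gaussian integral of a bounded function is analytic in a positive definite covariance. Lemma S1, applied to the entries with $a\le k<b$, shows that the difference vanishes for large $\tau$. By analyticity it vanishes for all $\tau>0$.

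The difference is also continuous at $\tau=0$. For bounded continuous functions this is weak convergence. The general case follows by $L^1$ approximation, because the marginal law of each $z_{t_a}$ does not depend on $\tau$. This proves the claim.

By conditional independence of the observations, the lists $g_a=\int\phi_a\,d\kappa$, $g'_a=\int\phi_a\,d\kappa'$ are good for all bounded Borel $\phi_a$. By the claim, multiplying two neighbours in a good list gives a good list. Hence, for gaps at least $\sigma_n$, all joint moments of the bounded variables $\int\phi\,d\kappa_{t_a}$ agree in the two models. These moments determine the joint law of the random measures. ∎

Let $\mathcal V$ be the affine space of matrices $A$ obtained by giving the drifting coefficients arbitrary real values. Let $\mathcal F$ be the algebra of finite sums of functions $e^{v\cdot h}P(A)$, with $P$ a polynomial on $\mathcal V$. For $f\in\mathcal F$, write $f(t)=f(A_t,h_t)$, and let $\bar f(A)=Ef(A,h_0)$ be its *volatility average*. For polynomials $f,g$ on $\mathcal V$, put
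$$\Gamma(f,g)=\sum_{j\to i\text{ drifting}}\gamma_{ij}\,\frac{\partial f}{\partial A_{ij}}\frac{\partial g}{\partial A_{ij}},\qquad\gamma_{ij}=\operatorname{Var}(b_{ij,0})\,\partial_\tau\rho_{ij}(0;0).$$

Call a set $\mathcal M\subset\mathcal F\times\mathcal F'$ *matched* if
$$E\prod_af_a(t_a)=E\prod_af'_a(t_a)\tag{S2}$$
for every finite list of pairs $(f_a,f'_a)\in\mathcal M$ and all integer times, ties allowed. Adding $(1,1)$, linear combinations and products keeps a set matched.

**Lemma S3.**

1. *If every list from $\mathcal M$ satisfies (S2) for all sufficiently large gaps, then $\mathcal M$ is matched.*
2. *A matched set stays matched when the averages $(\bar f,\bar f')$ of its pairs are added.*
3. *Under (A), it stays matched when $(\Gamma(f,g),\Gamma'(f',g'))$ is added, for any of its pairs $(f,f')$ and $(g,g')$ that do not involve the volatilities.*

*Proof.* (1) Fix a list and write
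$$f_a=\sum_v\frac{e^{v\cdot h}}{Ee^{v\cdot h_0}}\,P_{a,v}(A).$$
As a function of the gaps, the left side of (S2) is the finite sum $F(s)=\sum_{\mathbf v}\varphi_{\mathbf v}(s)e^{q_{\mathbf v}(s)}$, where
$$\varphi_{\mathbf v}=E\prod_aP_{a,v_a}(A_{t_a}),\qquad q_{\mathbf v}=\sum_{a<b}\operatorname{Cov}(v_a\cdot h_{t_a},\,v_b\cdot h_{t_b}).$$

Stack the lags of the latent autoregressions into a Markov state. Its transition operator acts on the polynomials of any bounded degree, and is block triangular by degree. Apart from the simple eigenvalue $1$, its eigenvalues are products of roots, with moduli in $(0,1)$. Thus, for all nonnegative gaps, $\varphi_{\mathbf v}$ and $q_{\mathbf v}$ are polynomials in finitely many real decaying exponential polynomials of single gaps. Consequently $F-F'$ is an entire function of such sequences.

Apply Lemma S1 to one gap at a time, and use analyticity in $\tau$. Writing $F(s;\tau)$ for the result of extending $\varphi_{\mathbf v}$ and $q_{\mathbf v}$ in every gap, we get
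$$F(s;\tau)=F'(s;\tau)\qquad\text{for all }s\in\mathbb Z_{\ge0}^{n-1},\ \tau\in\mathbb R^{n-1}.\tag{S3}$$
Taking $\tau=0$ proves (1).

(2) Fix $s$ and collect equal exponents in (S3). This gives $\sum_q\psi_q(\tau)e^{q(\tau)}=0$ with distinct functions $q$. Each $\psi_q$ is a sum of polynomials times exponentials of real linear forms. Each exponent has the form
$$q(\tau)=\sum_{a<b}q_{ab}(\tau_a+\dots+\tau_{b-1}),\qquad q_{ab}(x)=\sum_{\theta>0}P_{ab,\theta}(x)e^{-\theta x}.$$
Different triples $(a,b,\theta)$ give different linear forms, so $q$ determines every $q_{ab}$.

We show that all $\psi_q$ vanish. Otherwise, discard those that do, and choose $u\in(0,\infty)^{n-1}$ such that the remaining $\psi_q$ and all differences of distinct exponents are nonzero at $-u$. Along $\tau=-xu$, as $x\to\infty$, each of these functions is asymptotic to some $cx^ke^{\theta x}$ with $c\ne0$. For the differences, $\theta>0$. The term with the eventually largest exponent then dominates the sum, a contradiction.

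Given a set $T$ of positions, we may therefore delete from every exponent the summands $q_{ab}$ with $a\in T$ or $b\in T$, and the identity persists. At $\tau=0$ it is (S2) with the pairs at the positions in $T$ replaced by their averages.

(3) Take a list with $f,g$ in positions $k,k+1$, and set $s_k=0$. Let $J(f,g)$ be $\partial F/\partial\tau_k$ at $\tau=0$. By Isserlis' formula, $\varphi_{\mathbf v}$ is a polynomial in the covariances of the coefficients. Differentiating in the covariance of one coefficient between positions $a$ and $b$ differentiates both of those factors in that coefficient. Only covariances with $a\le k<b$ depend on $\tau_k$.

Now form
$$J(f,g)+J(g,f)-J(fg,1)-J(1,fg).$$
The terms from $q_{\mathbf v}$, and those with $a<k$ and $b>k+1$, are the same in all four summands and cancel. The terms that involve exactly one of the positions $k,k+1$ cancel by the product rule. The terms with $(a,b)=(k,k+1)$ give twice the moment with $\Gamma(f,g)$ in place of $f,g$.

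By (S3), this moment agrees in the two models. Since (S3) was derived for each list separately, induction on the number of occurrences of $\Gamma(f,g)$ completes the proof. ∎

Let $\mathbb R^G$ be the space of matrices supported on the entries $(i,j)$ with $j\to i$ in $G$.

**Lemma S4.** *If $L(I+\mathbb R^G)\subset I+\mathbb R^{G'}$, then $G\subset G'$. If also $G=G'$, then $L$ is unit lower triangular when the nodes are sorted by increasing in-degree.*

*Proof.* We have $L\in I+\mathbb R^{G'}$, so $L_{ii}=1$. For $j\to i$ in $G$ we have $L\mathbf e_i\mathbf e_j^{\mathsf T}\in\mathbb R^{G'}$. Thus $j\to k$ in $G'$ whenever $L_{ki}\ne0$, and $k=i$ gives $G\subset G'$. If $G=G'$ and $L_{ki}\ne0$ with $k\ne i$, then $i$ and all its parents are parents of $k$. So $k$ has the larger in-degree. ∎

The proof of Theorem 1 now has four phases. A pair of matrices is said to lie in $\mathcal M$ if each pair of corresponding entries does.

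### Phase I: matching a precision matrix

We construct a matched set containing
$$(K,K')=(W^{\mathsf T}\Omega W,\ W'^{\mathsf T}\Omega'W')\tag{S4}$$
for some constant positive definite $\Omega,\Omega'$.

**Under (A).** Let $H=\{U:U\mu=\mu\}$. This set of matrices is closed. Its elements are invertible because $\mu$ lies in no proper subspace, so it is a group. It is also bounded. Otherwise $U_n/\|U_n\|\to V\ne0$ along some sequence in $H$ with $\|U_n\|\to\infty$. Since $U_n\varepsilon_0$ always has law $\mu$, this would force $V\varepsilon_0=0$ almost surely. Thus $H$ is compact.

The orbit $\{V^{-1}\mu:V\text{ invertible}\}$ is $\sigma$-compact in the weak topology, hence Borel. It contains $\kappa_0$, and so by Lemma S2 it contains $\kappa'_0$ almost surely. Therefore $\mu'=M\mu$ for some invertible $M$, and $\kappa'_t=(M^{-1}W'_t)^{-1}\mu$.

Call a polynomial $p$ on matrices *invariant* if $p(UV)=p(V)$ for all $U\in H$. Then $p(V)$ is a function of $V^{-1}\mu$. This function is Borel, since preimages of closed sets are $\sigma$-compact. By Lemmas S2 and S3(1), the pairs
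$$\big(p(W),\,p(M^{-1}W')\big),\qquad p\text{ invariant},\tag{S5}$$
form a matched set. Take $\Omega=\int_HU^{\mathsf T}U\,dU$, with Haar measure. The entries of $V^{\mathsf T}\Omega V$ are invariant, which gives (S4) with $\Omega'=M^{-\mathsf T}\Omega M^{-1}$.

**Under (B).** Put $\Omega=(E\varepsilon_0\varepsilon_0^{\mathsf T})^{-1}$ and $\Sigma=K^{-1}$, and likewise in the second model. Acyclicity makes $A^{-1}$ a polynomial, so the entries of $\Sigma$ lie in $\mathcal F$. At distinct times, the joint moments of $\Sigma_t$ are those of $X_tX_t^{\mathsf T}$. By Lemma S3(1), the algebra generated by $(\Sigma,\Sigma')$ is matched.

The determinant $\det\Sigma$ is a constant times $e^{\sum_ih_i}$. For a list from this algebra, the Gaussian moment formula gives
$$E\prod_af_a(t_a)(\det\Sigma_{t_a})^{k_a}=e^{Q(k)}R(k),\qquad k\in\mathbb Z^n.$$
Here $Q(k)=\log E\prod_a(\det\Sigma_{t_a})^{k_a}$ is a polynomial, and $R$ is a finite linear combination of exponentials of linear forms. Both agree in the two models on $\mathbb Z_{\ge0}^n$, hence on $\mathbb Z^n$. We may therefore add $(1/\det\Sigma,1/\det\Sigma')$ to the matched set, and Cramer's rule gives (S4).

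In either case, let $\mathcal M$ be the closure of the set just constructed under linear combinations, products and the applicable operations of Lemma S3. It is matched.

### Phase II: the coefficients

Put $S=D\Omega D$ and $\bar S=ES_0$, which is positive definite. Averaging (S4) gives
$$(\bar K,\bar K')=(A^{\mathsf T}\bar SA,\ A'^{\mathsf T}\bar S'A')\in\mathcal M.$$
We show that
$$(A,\,TA')\in\mathcal M\quad\text{for some constant matrix }T.\tag{S6}$$

**Under (A).** Let $u_j=\bar S^{1/2}A\mathbf e_j$, so that $\bar K_{jk}=\langle u_j,u_k\rangle$. Set $\gamma_{ij}=0$ off the drifting edges, and define the symmetric matrices
$$C_j=\bar S^{1/2}\operatorname{diag}(\gamma_{1j},\dots,\gamma_{mj})\,\bar S^{1/2}.$$
Then $\Gamma(f,g)=\sum_j\langle\nabla_{u_j}f,\,C_j\nabla_{u_j}g\rangle$. By regularity, $\gamma_{ij}\ne0$ on drifting edges. So as $A$ ranges over $\mathcal V$, the vectors $u_j$ range independently over affine spaces $u_j^*+\operatorname{range}C_j$, with constant $u_j^*\in\ker C_j$. Use the same notation, with primes, in the second model.

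We first obtain linear functions in $\mathcal M$. The identity
$$\Gamma\big(\langle u_k,C_j^nu_j\rangle,\ \langle u_j,u_j\rangle\big)=2(1+\delta_{jk})\langle u_k,C_j^{n+1}u_j\rangle$$
shows by induction that $(\langle u_k,\chi(C_j)u_j\rangle,\langle u'_k,\chi(C'_j)u'_j\rangle)\in\mathcal M$ for every polynomial $\chi$. Choose $\chi$ with $\chi(0)=1$ that vanishes at the nonzero eigenvalues of both $C_j$ and $C'_j$. Then $\chi(C_j)u_j=u_j^*$, and likewise with primes. Hence the linear space
$$\mathcal R=\big\{(y,y'):(\langle u_k,y\rangle,\langle u'_k,y'\rangle)\in\mathcal M\text{ for all }k\big\}$$
contains every $(u_j^*,u_j'^*)$. It is stable under $(y,y')\mapsto(C_jy,C'_jy')$, because
$$\Gamma\big(\langle u_j,y\rangle,\ \langle u_j,u_k\rangle\big)=(1+\delta_{jk})\langle u_k,C_jy\rangle.$$

Let $\mathcal R_1$ be the projection of $\mathcal R$ on its first component. We claim that $\mathcal R_1=\mathbb R^m$. Let $O$ be the reflection that equals $I$ on $\mathcal R_1$ and $-I$ on $\mathcal R_1^\perp$. It fixes each $u_j^*$. It commutes with each $C_j$, since $C_j$ is symmetric and preserves $\mathcal R_1$. Thus $L_0=\bar S^{-1/2}O\bar S^{1/2}$ maps $\mathcal V$ into itself.

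Order the strongly connected components $G_c$ of $G$ topologically. All matrices in $\mathcal V$ are then block lower triangular. Since edges on cycles drift, their diagonal blocks range over all of $I+\mathbb R^{G_c}$. As $\mathcal V$ contains an invertible matrix, $L_0$ is block lower triangular too, and each of its diagonal blocks maps $I+\mathbb R^{G_c}$ into itself. By Lemma S4, every eigenvalue of $L_0$ is $1$. So $O=I$, which proves the claim.

Choose $y'_i$ with $(\bar S^{-1/2}\mathbf e_i,y'_i)\in\mathcal R$. Then $(A_{ik},\langle u'_k,y'_i\rangle)\in\mathcal M$ for all $i,k$, which is (S6).

**Under (B).** Label the nodes so that $A$ is unit lower triangular. Every positive definite matrix factors uniquely as $U^{\mathsf T}\Delta U$, with $U$ unit lower triangular and $\Delta$ diagonal. The trailing principal minors determine $\Delta$, and each subdiagonal entry of $U$ is a minor divided by a trailing principal minor.

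If $\bar S=U_0^{\mathsf T}\Delta U_0$, then $\bar K$ has factors $U_0A$ and $\Delta$, so its trailing principal minors are constant. By matching their first two moments, those of $\bar K'$ almost surely equal the same constants. The triangular factors of $\bar K$ and $\bar K'$ are thus given by one and the same polynomial map. Hence $(U_0A,U')\in\mathcal M$ for a polynomial matrix $U'$ on $\mathcal V'$ satisfying
$$U'^{\mathsf T}\Delta U'=A'^{\mathsf T}\bar S'A'\quad\text{almost surely}.$$

Each drifting coefficient is a sum of infinitely many independent nondegenerate terms, so its support is infinite. The coefficients are independent, so this polynomial identity holds on all of $\mathcal V'$. It shows that the polynomial matrix $U'A'^{-1}$ is bounded, hence constant. This gives (S6).

In both cases $E(\det TA'_0)^2=E(\det A_0)^2>0$, so $T$ is invertible. Put $L=T^{-1}$ and $\tilde A=L^{-1}A'$. The processes $A$ and $\tilde A$ have the same joint moments and have finite exponential moments near zero. Therefore $\tilde A\overset d=A$, which is the first assertion of (3).

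### Phase III: the volatilities

Put $\tilde S=L^{\mathsf T}D'\Omega'D'L$, so that $K=A^{\mathsf T}SA$ and $K'=\tilde A^{\mathsf T}\tilde S\tilde A$. Multiplying by adjugates gives
$$\big((\det A)^2S,\ (\det\tilde A)^2\tilde S\big)\in\mathcal M.$$
Coefficients and volatilities are independent, so the determinants factor out of every moment. Hence $S$ and $\tilde S$ have the same joint moments.

The matrix $S=D\Omega D$ satisfies $\prod_jS_{jj}=c\det S$ for a constant $c$. Comparing second moments of the difference shows that $\tilde S$ satisfies the same identity. Write $d'_i$ for the diagonal entries of $D'$. Then $\det\tilde S$ is a constant times $\prod_id_i'^2$, while $\tilde S_{jj}\ge c'\sum_iL_{ij}^2d_i'^2$ for some $c'>0$.

Choose a permutation $\pi$ with all $L_{\pi(j)j}\ne0$. It follows that
$$\prod_j\sum_iL_{ij}^2\big(d'_i/d'_{\pi(j)}\big)^2$$
is almost surely bounded by a constant. Each factor is at least $L_{\pi(j)j}^2$, so each factor is bounded. If $L_{ij}\ne0$, the centred Gaussian variable $h'_{\pi(j),t}-h'_{i,t}$ is therefore bounded above, and so it is zero.

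Set $\tilde h_j=h'_{\pi(j)}$ and $\tilde D=\operatorname{diag}(e^{-\tilde h_j/2})$. We have shown that $D'L=L\tilde D$, so $\tilde S_{jj}$ is a constant multiple of $e^{-\tilde h_j}$. The identity
$$\frac{E[S_{ii,0}S_{jj,t}]}{ES_{ii,0}\ ES_{jj,t}}=\exp\operatorname{Cov}(h_{i,0},h_{j,t})$$
and its counterpart for $\tilde S$ give $\tilde h\overset d=h$. Thus $D'\overset d=LDL^{-1}$, and $W'=L\tilde D\tilde A\overset d=LW$.

### Phase IV: the noise law

**Under (A).** Put $Z=M^{-1}L$ and let $p$ be invariant. By (S5) and (S6), the polynomial
$$V\mapsto E\big[p(D_0V)-p(ZD_0V)\big],\qquad V\in\mathcal V,$$
is orthogonal to all polynomials under the law of $A_0$. In particular it is orthogonal to itself, so it vanishes on $\mathcal V$.

Fix an invertible $V_0\in\mathcal V$. For any matrix $Y$, the polynomial $V\mapsto p(VV_0^{-1}Y)$ is also invariant. Applying the previous conclusion to it at $V_0$ gives
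$$E\big[p(D_0Y)-p(ZD_0Y)\big]=0\quad\text{for all }Y.$$
Averaging over $D_0$ multiplies each monomial of $p(Y)-p(ZY)$ by a positive constant. Hence $p(Y)=p(ZY)$ identically.

If $Z\notin H$, then $H$ and $HZ$ are disjoint compact sets. By the Stone–Weierstrass theorem, some polynomial is positive on one and negative on the other. Its average over $H$ is invariant and takes different values at $I$ and $Z$, a contradiction. So $Z\in H$, and $\mu'=M\mu=MZ\mu=L\mu$.

**Under (B).** The noise laws $\mu$ and $L^{-1}\mu'$ give the same law of $W_0^{-1}\varepsilon_0$. It suffices to recover the noise law from this one when the laws of $A_0$ and $D_0$ are known. Drop the time index, put $e=D^{-1}\varepsilon$, and in a topological order set
$$Y^{(i)}=(x_1,\dots,x_i,e_{i+1},\dots,e_m).$$

Passing from $Y^{(i-1)}$ to $Y^{(i)}$ adds $\sum_{j<i}b_{ij}x_j$ to coordinate $i$, and row $i$ of $B$ is independent of $Y^{(i-1)}$. Given the other coordinates, this is convolution with a known law. Its characteristic function is analytic and so has isolated zeros, which makes the convolution injective. Descending from $Y^{(m)}=X$ recovers the law of $e$.

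Finally, $e$ and $\varepsilon$ have the same sign pattern in $\{-,0,+\}^m$. On each pattern, $\log|e_i|=\log|\varepsilon_i|+h_i/2$ for the nonzero coordinates. This is convolution with a known Gaussian law, which is again injective. Hence $\mu'=L\mu$, and Theorem 1 is proved. ∎

## S2. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Let $L$ satisfy (3). Taking affine hulls of supports gives $L(I+\mathbb R^G)=I+\mathbb R^{G'}$. Lemma S4, applied to $L$ and $L^{-1}$, shows that $G=G'$ and that $L$ is unit triangular in some ordering.

Fix a node $j$. The matrix $L$ preserves the span of the $\mathbf e_i$ with $j\to i$. On this span, column $j$ has a positive diagonal covariance in each model, and $L$ carries one covariance to the other. By uniqueness of the Cholesky factorization, $L$ is the identity on the span. Thus $L\mathbf e_i=\mathbf e_i$ unless $i$ is a source, and $N=L-I\in\mathbb R^G$ is supported on edges that leave sources.

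The rows of $B$ at sources vanish, so $NB=0$ and $LA=A+N$. Also $LDL^{-1}$ is diagonal and $L$ is unit triangular, so $LDL^{-1}=D$. This gives $h'\overset d=h$, and $h_i=h_j$ whenever $N_{ij}\ne0$.

Conversely, for any such $N$, the process $B-N$ differs from $B$ only in its intercepts, and $L=I+N$ satisfies (3). ∎

*Proof of Corollary 2.* In case 1, take $N$ from Corollary 1. For a source $j$ and $i\ne j$,
$$0=\operatorname{Cov}(\varepsilon'_i,\varepsilon'_j)=N_{ij}\operatorname{Var}\varepsilon_j,$$
so $N=0$. In case 2, no edge can support $N$.

In case 3, take $L$ from Theorem 1. The matrix $D''=LDL^{-1}$ is diagonal, and $D''L=LD$ gives $D''_{ii}=D_{jj}$ whenever $L_{ij}\ne0$. So each row of $L$ has exactly one nonzero entry $L_{i\pi(i)}$, and $\pi$ is a permutation. Since $LA$ has unit diagonal, each $A_{\pi(i)i}$ is a nonzero constant. A nontrivial cycle of $\pi$ would therefore give a directed cycle of constant edges in $G$, which is excluded. Hence $L=I$. ∎

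## S3. Proof of Proposition 1

For order two with nonreal roots $\lambda,\bar\lambda$, definition (2) gives $\rho(0;\tau)=|\lambda|^\tau$, so the process is regular. It remains to treat real roots.

Write the roots as $\pm e^{-\theta}$. Let $Y_+$ and $Y_-$ list, with multiplicity, the values $y=\cosh\theta$ for the positive and the negative roots. Write $[Y]$ for the divided difference in $y$ at the nodes $Y$, taken as zero if $Y$ is empty, and put $w_\pm(y)=\prod_{y'\in Y_\pm}(y+y')^{-1}$. By partial fractions, the spectral density is a positive multiple of
$$\prod_{y\in Y_+}\frac1{y-\cos\omega}\prod_{y\in Y_-}\frac1{y+\cos\omega}=\sum_\pm(-1)^{|Y_\pm|-1}[Y_\pm]\frac{w_\mp(y)}{y\mp\cos\omega}.$$
For $s\ge0$, the $s$th Fourier coefficient of $(\cosh\theta\mp\cos\omega)^{-1}$ is $(\pm1)^se^{-\theta s}/\sinh\theta$. Therefore, for some $c>0$ and with $\theta=\operatorname{arccosh}y$,
$$-\partial_\tau\rho(0;\tau)=c\sum_\pm(-1)^{|Y_\pm|-1}[Y_\pm]\Big(w_\mp(y)\,\frac{\theta}{\sinh\theta}\,e^{-\tau\theta}\Big).$$

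For $\tau\ge0$, all three factors are completely monotone in $y>1$. This is clear for $w_\mp$. For the second factor it holds with strict inequalities, because
$$\frac{\theta}{\sinh\theta}=\int_0^\infty\frac{du}{y+\cosh u}.$$
For the third it holds because $d\theta/dy=(y-1)^{-1/2}(y+1)^{-1/2}$ is completely monotone.

By the mean value theorem for divided differences, each summand with nonempty $Y_\pm$ is positive. Thus $\rho(0;\tau)$ has a negative derivative on $[0,\infty)$ and decreases from $1$ to $0$. ∎

## References

- Alexandrovich, G., Holzmann, H., and Leister, A. (2016). Nonparametric identification and maximum likelihood estimation for hidden Markov models. *Biometrika* 103.
- Bakry, D., Gentil, I., and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Bertsche, D. and Braun, R. (2022). Identification of structural vector autoregressions by stochastic volatility. *J. Bus. Econ. Stat.* 40.
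- Billingsley, P. (1966). Convergence of types in $k$-space. *Z. Wahrsch. Verw. Gebiete* 5.
- Borel, É. (1897). Sur les zéros des fonctions entières. *Acta Math.* 20.
- Dai, H., Albrecht, I., Spirtes, P., and Zhang, K. (2026). Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. arXiv:2603.04780.
- Gassiat, E., Le Corff, S., and Lehéricy, L. (2020). Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *JMLR* 21.
- Hansen, L. P. and Scheinkman, J. A. (1995). Back to the future: generating moment implications for continuous-time Markov processes. *Econometrica* 63.
- Huang, B., Zhang, K., Gong, M., and Glymour, C. (2019). Causal discovery and forecasting in nonstationary environments with state-space models. *ICML*. arXiv:1905.10857.
- Hulsman, R., Balsells-Rodas, C., and Magliacane, S. (2026). Identifiable Markov switching models with instantaneous effects and exponential families. arXiv:2606.02231.
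- Hyttinen, A., Eberhardt, F., and Hoyer, P. O. (2012). Learning linear cyclic causal models with latent variables. *JMLR* 13.
- Jin, W., Lang, L., Spence, A. B., Rubin, L. H., and Xu, Y. (2025). Bayesian causal discovery with cycles and latent confounders. arXiv:2511.12333.
- Koopmans, T. C., Rubin, H., and Leipnik, R. B. (1950). Measuring the equation systems of dynamic economics. In *Statistical Inference in Dynamic Economic Models*. Wiley.
- Lacerda, G., Spirtes, P., Ramsey, J., and Hoyer, P. O. (2008). Discovering cyclic causal models by independent components analysis. *UAI*.
- Lewis, D. J. (2021). Identifying shocks via time-varying volatility. *Rev. Econ. Stud.* 88.
- Rigobon, R. (2003). Identification through heteroskedasticity. *Rev. Econ. Stat.* 85.
- Rothenhäusler, D., Heinze, C., Peters, J., and Meinshausen, N. (2015). backShift: learning causal cyclic graphs from unknown shift interventions. *NeurIPS*.
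- Shimizu, S., Hoyer, P. O., Hyvärinen, A., and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *JMLR* 7.
- Zhou, F., He, K., and Ni, Y. (2022). Causal discovery with heterogeneous observational data. *UAI*. arXiv:2201.12392.
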